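\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\title{A Short Elementary Proof that\\ Tensor Spectral Threshold is $\exists\mathbb{R}$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\QF}{\textnormal{\textsc{QF}}}
\newcommand{\HQSF}{\textnormal{\textsc{HQSF}}}
\newcommand{\symop}{\mathrm{sym},\mathrm{op}}

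\begin{document}
\maketitle

\begin{abstract}
We give a short proof that it is $\ER$-hard to decide whether the spectral norm of a rational symmetric order-four tensor is at least a given rational number. Earlier arguments start from a bounded or homogeneous feasibility problem, whose hardness depends on estimates from quantitative real algebraic geometry. The proof here starts from the definition of $\ER$ and uses only calculus and linear algebra. One determinant bounds the size of a solution of a quadratic system. One chain of geometric means then homogenizes the system without creating solutions at infinity. No bounded normal form, box encoding, or lifting of quartics is needed. As a supplement, we show that the problem is $\ER$-complete for every fixed order $d\ge 3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The spectral norm of a tensor governs its best rank-one approximation. For a symmetric tensor it is the largest absolute value of a homogeneous polynomial on the unit sphere. For matrices, comparing this norm with a rational number takes polynomial time. From order three onward the comparison is NP-hard \cite{HillarLim2013}.

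Since the question concerns real solutions of polynomial constraints, its natural home is the class $\ER$; see \cite{Compendium} for a survey. Majumdar \cite{Majumdar2026} named the problem Tensor Spectral Threshold and presented a reduction to it from bounded quartic equality feasibility. The $\ER$-hardness of that bounded problem is taken from the literature, as Assumption~4.2 of \cite{Majumdar2026}.

This assumption carries the main difficulty. A general polynomial system lives on $\R^n$, while the sphere is compact, and naive homogenization adds solutions at infinity. We show that the difficulty can be handled directly and briefly.

\medskip
\noindent\textbf{Main contribution.}
We give a proof from first principles of the main theorem of \cite{Majumdar2026}.

\begin{theorem}[Informal]
Comparing the spectral norm of a symmetric order-$4$ tensor with a rational threshold is $\ER$-hard.
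\end{theorem}

The reduction fits in one formula. Given quadratic equations $f_1=\dots=f_m=0$, put $f=\sum_i f_i^2$ and
\begin{equation}
G=y_0^4\,f(x/y_0)+\sum_{j=1}^k\bigl(y_j^2-s\,y_{j-1}\bigr)^2+\bigl(\|x\|^2+s^2+w^2-8y_k^2\bigr)^2 .
\label{eq:intro}
\end{equation}
For an explicit $k$ of polynomial size, the quartic form $G$ has a nontrivial real zero exactly when the equations are solvable. Subtracting $G$ from a large multiple of the fourth power of the norm gives the tensor.

\medskip
\noindent\textbf{Relation to prior work.}
We know two earlier routes to the theorem. The first, that of \cite{Majumdar2026}, takes a bounded quartic normal form \cite{SS2024}, homogenizes it, encodes the box, and lifts the quartic to quadratic equations.\footnote{The lifting equations $u_{ab}-v_av_b=0$ in \cite[Section~4.6]{Majumdar2026} are not homogeneous, so the rescaling used there is invalid as written. One can repair this by using $x_0u_{ab}-v_av_b=0$ and giving each $u_{ab}$ its own box equation. Our comparison is with the repaired argument.} The second quotes Schaefer's theorem that homogeneous quadratic feasibility is $\ER$-hard \cite{Schaefer2013}; see \cite[Example~2.5]{SS2018}. That theorem is also proved through a bounded problem, by repeated squaring, rescaling and a slack variable. Both routes finish with the subtraction step of \cite[Section~5]{Majumdar2026}, which we keep. Both depend on general quantitative results about semialgebraic sets, such as the ball theorem \cite{GV1988,BasuRoy2010}.

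The ideas used below have the following sources. The chain in \eqref{eq:intro} is a homogeneous variant of Schaefer's repeated squaring and slack variable. Lemma~\ref{lem:small} is a weak case of the ball theorem, and its proof belongs to the method of deformed critical points \cite{BasuRoy2010,JP2010}. The penalty $\sum_i x_i^6+6tf$, and the passage to a leading coefficient in $t$, appear in the recent proof that $\ER$ lies in the counting hierarchy \cite{OpenAI2026}; see also \cite{Meiburg2026}. The method normally constructs a quotient algebra and estimates the characteristic polynomial of a multiplication map. We replace that part by a single matrix in the style of Macaulay and Canny \cite{Macaulay1902,Canny1990}. Its rows are written down explicitly, and it is triangular at $t=0$.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item The appeal to quantitative real algebraic geometry is replaced by one determinant. There are no infinitesimals, quotient algebras, rewriting estimates or trace formulas.
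\item The intermediate bounded problem disappears, together with the box encoding and the lifting. Apart from Lemma~\ref{lem:small}, the homogenization is verified in two short paragraphs.
\item Separately from the main proof, we obtain $\ER$-completeness for all orders $d\ge3$. Completeness and order three are left open in \cite{Majumdar2026}.
\end{itemize}

\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:preliminaries} and~\ref{sec:problem} fix definitions. Section~\ref{sec:homogenize} passes from quadratic systems to the sphere, and Section~\ref{sec:tensor} passes from the sphere to tensors. Section~\ref{sec:main} records the main theorem, and Section~\ref{sec:variants} treats its variants.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Algebraic preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $|g|_1$ for the sum of the absolute values of the coefficients of a polynomial $g$. Then $|g+h|_1\le|g|_1+|h|_1$ and $|gh|_1\le|g|_1|h|_1$. Every root $\rho$ of a nonzero univariate integer polynomial $g$ satisfies Cauchy's bound
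\begin{equation}
|\rho|\le |g|_1 .
\label{eq:cauchy}
\end{equation}
This is clear if $|\rho|\le1$. Otherwise, isolating the leading term gives $|\rho|^{\deg g}\le|g|_1|\rho|^{\deg g-1}$.

\subsection{The existential theory of the reals}

As in \cite{Majumdar2026}, a problem belongs to $\ER$ if it reduces to the real solvability of a finite system of constraints $g=0$ and $g\ge0$, where the $g$ are rational polynomials. Reductions are many-one and run in polynomial time, with numbers written in binary.

\section{Tensor Spectral Threshold: Problem Formulation}
\label{sec:problem}

A form $p$ of degree $d$ equals $\T_p(z,\dots,z)$ for a unique symmetric tensor $\T_p$. Its entry at $(i_1,\dots,i_d)$ is the coefficient of $z_{i_1}\cdots z_{i_d}$ in $p$, divided by the number of distinct orderings of these indices. For fixed $d$, the conversion takes polynomial time in both directions. The symmetric spectral norm is
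\[
\|\T_p\|_{\symop}=\max_{\|z\|=1}|p(z)| .
\]

\begin{definition}[Tensor Spectral Threshold]
The input is a rational symmetric tensor $\T$ of order $d$ and a rational number $\alpha$. The question is whether $\|\T\|_{\symop}\ge\alpha$.
\end{definition}

\section{From Quadratic Feasibility to Homogeneous Quadratic Sphere Feasibility}
\label{sec:homogenize}

\subsection{Source and target problems}

\begin{definition}[Quadratic Feasibility, $\QF$]
Given $f_1,\dots,f_m\in\Z[x_1,\dots,x_n]$ of degree at most $2$, decide whether they have a common zero in $\R^n$.
\end{definition}

This is the defining problem of $\ER$ after the usual rewriting. Clear denominators, replace each $g\ge0$ by $g-u^2=0$ with a new variable $u$, and introduce a variable and its defining equation for each sum or product formed while evaluating the polynomials. Hence $\QF$ is $\ER$-hard. Its variables are not bounded.

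\begin{definition}[Homogeneous Quadratic Sphere Feasibility, $\HQSF$]
Given rational quadratic forms $q_1,\dots,q_r$ on $\R^M$, decide whether they have a common zero on the unit sphere, or equivalently a common zero $z\neq0$.
\end{definition}

\subsection{Statement of the reduction}

\begin{theorem}
\label{thm:homogenize}
$\QF\le_p\HQSF$.
\end{theorem}

We first bound the size of a solution, and then write down the forms.

\subsection{A bound on one solution}

\begin{lemma}
\label{lem:small}
Let $f\in\Z[x_1,\dots,x_n]$ have degree at most $4$ and be nonnegative on $\R^n$. Put
\[
L=n+1+4|f|_1,\qquad k=5n+2+\lceil\log_2L\rceil .
\]
If $f$ has a real zero, then it has a real zero $b$ with $\|b\|^2\le2^{2^k}$.
\end{lemma}

\begin{proof}
Let $f(a)=0$. For each positive integer $t$, the function $\sum_i x_i^6+6tf(x)$ tends to infinity with $\|x\|$, so it has a minimizer $\xi_t$. The minimum is at most $\sum_i a_i^6$. Hence the $\xi_t$ are bounded and $f(\xi_t)\to0$, so a subsequence converges to a zero $b$ of $f$. The gradient vanishes at a minimizer, which gives
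\begin{equation}
x_i^5+t\,\partial_if(x)=0\qquad\text{at }x=\xi_t,\quad i=1,\dots,n.
\label{eq:critical}
\end{equation}

Let $\mathcal M$ be the set of monomials in $x$ of degree at most $4n+2$, listed in order of increasing degree. It has $N=\binom{5n+2}{n}\le2^{5n+2}$ elements. With indeterminates $\lambda,\tau$, define for $\mu\in\mathcal M$
\[
r_\mu=
\begin{cases}
(\lambda-\|x\|^2)\,\mu & \text{if every exponent in $\mu$ is at most $4$},\\[2pt]
(x_i^5+\tau\,\partial_if)\,\mu/x_i^5 & \text{if $i$ is the least index with $x_i^5\mid\mu$}.
\end{cases}
\]
Every $x$-monomial of $r_\mu$ lies in $\mathcal M$, because $\deg\mu\le4n$ in the first case and $\deg\partial_if\le3$ in the second. Let $A(\lambda,\tau)$ be the $N\times N$ matrix whose row $\mu$ lists the coefficients of these monomials in $r_\mu$. Its determinant $D\in\Z[\lambda,\tau]$ has three properties.
\begin{enumerate}
\item[(i)] $D\ne0$. Indeed, $A(\lambda,0)$ is triangular, and each diagonal entry is $\lambda$ or $1$.
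\item[(ii)] $D(\|\xi_t\|^2,t)=0$. Indeed, by \eqref{eq:critical} every $r_\mu$ vanishes at $(x,\lambda,\tau)=(\xi_t,\|\xi_t\|^2,t)$. So $A(\|\xi_t\|^2,t)$ annihilates the vector $(\mu(\xi_t))_{\mu\in\mathcal M}$, whose first entry is $1$.
\item[(iii)] $|D|_1\le\prod_\mu|r_\mu|_1\le L^N$, by expanding the determinant.
\end{enumerate}
By (i) we can write $D=\sum_{j=0}^eD_j(\lambda)\tau^j$ with $D_e\ne0$. Divide (ii) by $t^e$ and let $t\to\infty$ along the subsequence. This gives $D_e(\|b\|^2)=0$. By \eqref{eq:cauchy} and (iii),
\[
\|b\|^2\le|D_e|_1\le L^N\le2^{LN}\le2^{2^k}.\qedhere
\]
\end{proof}

\subsection{The homogeneous quadratic system}

Given an instance $f_1,\dots,f_m$ of $\QF$, let $k$ be the integer of Lemma~\ref{lem:small} for $f=\sum_if_i^2$. In the $n+k+3$ variables $z=(x,y_0,\dots,y_k,s,w)$, consider the equations
\begin{align}
y_0^2\,f_i(x/y_0)&=0, && i=1,\dots,m,\label{eq:input}\\
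y_j^2-s\,y_{j-1}&=0, && j=1,\dots,k,\label{eq:chain}\\
\|x\|^2+s^2+w^2-8y_k^2&=0.\label{eq:cap}
\end{align}
After expanding \eqref{eq:input}, every left-hand side is an integer quadratic form. Since $k$ is polynomially bounded in the input length, the system is constructed in polynomial time.

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:homogenize}]
We show that the $f_i$ have a common real zero if and only if \eqref{eq:input}--\eqref{eq:cap} have a real solution $z\ne0$.

\medskip
\noindent\textbf{Forward direction.}
Put $s=2^{2^k}$. By Lemma~\ref{lem:small}, the $f_i$ have a common zero $x$ with $\|x\|^2\le s\le s^2$. Set
\[
y_j=s\cdot2^{-2^{k-j}}\quad(0\le j\le k),\qquad w=\sqrt{s^2-\|x\|^2}.
\]
These values satisfy \eqref{eq:chain}. Since $y_0=1$, we have $z\ne0$ and \eqref{eq:input} holds. Since $y_k=s/2$, so does \eqref{eq:cap}.

\medskip
\noindent\textbf{Reverse direction.}
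Let $z\ne0$ be a solution. If $y_0=0$, then \eqref{eq:chain} gives $y_1=\dots=y_k=0$ in turn, and \eqref{eq:cap} forces $z=0$. Hence $y_0\ne0$, and $x/y_0$ is a common zero of the $f_i$ by \eqref{eq:input}.
\end{proof}

\begin{remark}
The matrix $A$ and the number $2^{2^k}$ occur only in the analysis. The reduction never computes them.
\end{remark}

\section{Reduction from the Sphere Problem to Tensor Spectral Threshold}
\label{sec:tensor}

This is the subtraction step of \cite{Majumdar2026}. Taking a coefficient sum as the constant removes the need for matrix norm estimates.

\begin{theorem}
\label{thm:tensor}
$\HQSF$ reduces in polynomial time to Tensor Spectral Threshold of order $4$.
\end{theorem}

\begin{proof}
Given $q_1,\dots,q_r$, compute
\[
G=\sum_{i=1}^rq_i^2,\qquad B=|G|_1,\qquad p(z)=B\|z\|^4-G(z),
\]
and output $(\T_p,B)$. On the unit sphere every monomial has absolute value at most $1$, so $0\le G\le B$ and $|p|=B-G$ there. By compactness,
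\[
\|\T_p\|_{\symop}=B-\min_{\|z\|=1}G(z).
\]
This is at least $B$ exactly when the $q_i$ have a common zero on the sphere.
\end{proof}

\section{Main Result and Complexity Consequences}
\label{sec:main}

\begin{theorem}[Main hardness result]
\label{thm:main}
Tensor Spectral Threshold is $\ER$-hard under polynomial-time many-one reductions, already for symmetric tensors of order $4$.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:homogenize} and~\ref{thm:tensor} to the $\ER$-hard problem $\QF$. The resulting form $G$ is \eqref{eq:intro}.
\end{proof}

This is Theorem~6.1 of \cite{Majumdar2026}, and its proof is now complete. The remaining results are supplements.

\begin{corollary}
\label{cor:member}
For each fixed order, Tensor Spectral Threshold belongs to $\ER$. In particular, it is $\ER$-complete for order $4$.
\end{corollary}

\begin{proof}
An instance $(\T_p,\alpha)$ is a YES-instance exactly when the system $\|z\|^2=1$, $p(z)^2\ge\max(\alpha,0)^2$ is solvable.
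\end{proof}

\section{Variants and Extensions}
\label{sec:variants}

\subsection{All orders from three onward}

We combine two familiar devices. A projection can test whether a subspace contains a rank-one point, as in quantum information theory \cite{HarrowMontanaro2013}. The norm of a quadratic map can be expressed through a cubic form, as in Nesterov's NP-hardness proof \cite{Nesterov2003}. Repeating variables keeps the threshold rational.

\begin{theorem}
\label{thm:orders}
For every fixed $d\ge3$, Tensor Spectral Threshold of order $d$ is $\ER$-complete, even with $\alpha=2/d$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:member} and Theorem~\ref{thm:homogenize}, it suffices to reduce from $\HQSF$. Give $\R^{M\times M}$ the entrywise inner product, and write $q_i(z)=\langle Q_i,zz^\top\rangle$ with $Q_i$ rational. Let $P$ be the orthogonal projection onto $\{Q_1,\dots,Q_r\}^\perp$. It is rational, and Gaussian elimination computes it in polynomial time. We have $\|P(zz^\top)\|\le\|z\|^2$, with equality exactly when all $q_i(z)$ vanish.

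With further variables $U_1,\dots,U_d\in\R^{M\times M}$ and $v_1,\dots,v_{d-3}\in\R^d$, define the degree-$d$ form
\[
p_d=\bigl\langle P(zz^\top),\,U_1+\dots+U_d\bigr\rangle\prod_{j=1}^{d-3}(v_{j1}+\dots+v_{jd}).
\]
Put $\beta_0=\sum_l\|U_l\|^2$ and $\beta_j=\|v_j\|^2$ for $j\geq1$. On the unit sphere $\|z\|^2+\sum_j\beta_j=1$, Cauchy--Schwarz gives
\[
p_d^2\le\|P(zz^\top)\|^2\prod_{j=0}^{d-3}(d\beta_j)
\le\frac4{d^2}\Bigl(\frac{d\|z\|^2}{2}\Bigr)^2\prod_{j=0}^{d-3}(d\beta_j)
\le\frac4{d^2}.
\]
The last step is the AM--GM inequality for $d$ nonnegative numbers with sum $d$.

If $|p_d|=2/d$ at some point of the sphere, then equality holds throughout and all factors are positive. So $z\ne0$ and $\|P(zz^\top)\|=\|z\|^2$, and $z$ is a common zero of the $q_i$. Conversely, scale a nontrivial common zero so that $\|z\|^2=2/d$, and set every $U_l=zz^\top/2$ and every $v_{jl}=1/d$. Then each $\beta_j$ equals $1/d$, the point lies on the sphere, and $p_d=\frac d2\|z\|^4=2/d$.
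\end{proof}

\subsection{Equality, multilinear and non-symmetric formulations}

For an arbitrary tensor, let $\|\T\|_{\mathrm{op}}$ be the maximum of $|\T(z_1,\dots,z_d)|$ over unit vectors $z_1,\dots,z_d$.

\begin{corollary}
Fix $d\ge3$. It is $\ER$-hard to decide whether $\|\T\|_{\symop}=\alpha$. It is also $\ER$-hard to decide whether $\|\T\|_{\mathrm{op}}\ge\alpha$, for symmetric and hence for general tensors.
\end{corollary}

\begin{proof}
In the instances of Theorem~\ref{thm:orders} the norm never exceeds the threshold, which proves the first claim. The second follows from Banach's theorem \cite{Banach1938}, which states that $\|\T\|_{\mathrm{op}}=\|\T\|_{\symop}$ for every real symmetric tensor.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

The hardness of Tensor Spectral Threshold follows from the definition of $\ER$ by one determinant estimate and the explicit form \eqref{eq:intro}. Section~\ref{sec:homogenize} is also a self-contained proof of Schaefer's theorem on homogeneous feasibility, so it may shorten other hardness proofs on compact domains.

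Our results concern exact comparison, and we claim no constant or inverse-polynomial gap between YES- and NO-instances. A natural next question is which structured families of tensors remain $\ER$-hard.

\end{document}
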